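# $k$-Medoids Clustering with Corrected Nyström Approximation: Nearly Optimal Query Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

$k$-medoids clustering summarizes $n$ objects by $k$ of their own number, using only pairwise dissimilarities. Evaluating the dissimilarities is often the main expense. For a $1+\epsilon$ approximation ratio, the best known methods need $\tilde O(nk/\epsilon^2)$ evaluations, even for Euclidean distances.

This work shows that the correct order is $\tilde\Theta(nk/\epsilon)$ for dissimilarities of negative type, a class that contains the $\ell_1$, Euclidean, squared Euclidean, and kernel distances. From $O(nk\log(n)/\epsilon)$ evaluations we estimate the cost of every set of $k$ medoids to relative error $\epsilon$, with or without constraints on the cluster sizes. The estimate is a Nyström approximation followed by a sampled correction.

Conversely, $\Omega(\min\{n^2,nk/\epsilon\})$ evaluations are needed even to estimate the optimal cost. For general metrics we prove that $\Omega(nk/\epsilon^2)$ evaluations are needed when $n$ is large, so the improvement requires a geometric assumption.

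**Keywords:** $k$-medoids clustering, the Nyström method, query complexity, negative type

## 1 Introduction

In many clustering tasks the cluster centers must be data points. The objects may have no meaningful average, or the user may want real examples as a summary. Given a dissimilarity $d$ on $[n]=\{1,\dots,n\}$, $k$-medoids clustering (Kaufman and Rousseeuw, 1990) minimizes

$$
f(C)=\sum_{i=1}^n\ \min_{c\in C}d(i,c)\qquad\text{over } C\subseteq[n],\ 1\le|C|\le k. \tag{1}
$$

We write $\mathrm{OPT}$ for the minimum. If $d$ is a metric, this is the discrete $k$-median problem. If $d$ is the squared distance in the feature space of a kernel, it is discrete kernel $k$-means. An algorithm sees the data only by *querying* values $d(i,j)$.

The standard way to avoid $n^2$ queries is to draw a weighted sample of $\tilde O(k/\epsilon^2)$ points, called a coreset, and compare every potential medoid with it. This takes $\tilde O(nk/\epsilon^2)$ queries. The classical lower bound is $\Omega(nk)$. How many queries does a $1+\epsilon$ approximation ratio really require?

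For kernel $k$-means with unrestricted centers, Wang, Gittens, and Mahoney (2019) showed that a Nyström approximation of rank $s=k/\epsilon$ suffices. Their key observation concerns the Nyström residual. It is positive semidefinite, its trace is of the order of the optimal cost, and any $k$ directions carry only about a $k/s$ fraction of that cost. The residual can therefore be ignored.

For medoids it cannot be ignored. Take $D=1/\epsilon^2$ orthonormal vectors, each repeated many times. Add a unit vector whose inner products with them are either all $+\epsilon$ or all $-\epsilon$. The sign changes the cost of this potential medoid by a factor $1\pm\epsilon$. A Nyström approximation built from $m$ of the repeated vectors recovers only an $m/D$ fraction of the change. However, the entries it misses are all small, so sampling estimates their effect well. We use the observation of Wang et al. to bound the *variance* of such a correction.

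The resulting algorithm works as follows. It converts $d$ to a kernel matrix and computes a Nyström approximation with target rank $k/\epsilon$. It then compares each point with a random sample, whose size grows with that point's residual. Finally, it evaluates the objective on the Nyström approximation and uses the samples to remove the bias. The Nyström step and the sampling step each contribute a factor $\sqrt\epsilon$ to the error, and each costs $\tilde O(nk/\epsilon)$ queries.

### 1.1 Contributions

We determine, up to a factor $\log n$, the query complexity of $(1+\epsilon)$-approximate $k$-medoids clustering for dissimilarities of negative type. With $O(nk\log(n)/\epsilon)$ queries, our algorithm estimates $f(C)$ for all $C$ at once, to within $\epsilon\cdot\mathrm{OPT}$. The same bound holds for balanced and capacitated clustering.

The analysis gives a general estimate for Lipschitz functions of $k$ columns of a dissimilarity matrix, which may be useful elsewhere.

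We prove a lower bound of $\Omega(\min\{n^2,nk/\epsilon\})$ queries. It applies to adaptive algorithms that only estimate $\mathrm{OPT}$. It holds separately for the $\ell_1$, Euclidean, squared Euclidean, and Gaussian kernel distances.

We also show that general metrics require $\Omega(nk/\epsilon^2)$ queries for large $n$. Coresets are thus nearly optimal for general metrics and lose a factor $1/\epsilon$ on metrics of negative type.

### 1.2 Relation to Prior Work

Indyk (1999) finds a $(1+\epsilon)$-approximate medoid of a metric space with $O(n/\epsilon^2)$ queries. Chechik et al. (2015) estimate all $n$ distance sums with $O(n\log(n)/\epsilon^2)$ queries. For general $k$, the coresets of Feldman and Langberg (2011) and Cohen-Addad et al. (2021) give $\tilde O(nk/\epsilon^2)$ queries. To our knowledge this is the best previous worst-case bound for the distances considered here. The $\Omega(nk)$ lower bound appears in Mettu and Plaxton (2004).

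Euclidean coresets must have size $\Omega(k/\epsilon^2)$ (Cohen-Addad et al., 2022). The known constructions for size constraints are larger (Braverman et al., 2022), as are the recent approximation-preserving coresets for Euclidean $k$-means (Prabhu et al., 2026). Bandit methods (Bagaria et al., 2018; Tiwari et al., 2020) save queries under distributional assumptions, with bounds that depend quadratically on inverse gaps.

For kernel $k$-means with unrestricted centers, Musco and Musco (2017) give an algorithm with $\tilde O(nk/\epsilon)$ queries, and Fernandez et al. (2019) prove a matching lower bound for outputting the partition. That algorithm and the one of Wang et al. (2019) rest on projection-cost preservation (Cohen et al., 2015), which does not apply to (1). Bakshi et al. (2020) use the link between negative type and positive semidefiniteness for low-rank approximation.

Several of our tools are borrowed. Combining a low-rank approximation with Monte Carlo to turn $1/\epsilon^2$ into $1/\epsilon$ is the idea behind the trace estimators Hutch++ (Meyer et al., 2021) and Nyström++ (Persson et al., 2022). Our telescoping sum is a form of multilevel Monte Carlo (Giles, 2008). For $k=1$ and bounded kernels, additive error $\epsilon n$ from $\tilde O(1/\epsilon)$ evaluations per point is known from discrepancy methods (Phillips and Tai, 2020; Dwivedi and Mackey, 2021). Those methods need the objective to be linear in the kernel, which fails for $k\ge2$.

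### 1.3 Paper Organization

Section 2 fixes notation. Section 3 presents the estimator, its consequences for clustering, and the matching lower bound. Section 4 compares these results with general metric spaces, and Section 5 concludes. The appendices contain all proofs.

## 2 Notation

Table 1 lists the main parameters. We assume $n\ge2$ and $\epsilon\in(0,1)$.

| Notation | Definition |
|---|---|
| $n$ | number of points |
| $k$ | number of medoids |
| $s$ | Nyström target rank |
| $g$ | base sample size of the correction |
| $G$ | number of independent repetitions |

*Table 1: Main parameters.*

**Matrices.** For a symmetric positive semidefinite (SPSD) matrix $\mathbf K$, let $\sigma_1(\mathbf K)\ge\sigma_2(\mathbf K)\ge\cdots$ be its eigenvalues and $\mathbf K_s$ its best rank-$s$ approximation. The spectral and trace norms are $\|\cdot\|_2$ and $\|\cdot\|_*$. We put
$$\tau_s=\|\mathbf K-\mathbf K_s\|_*=\sum_{i>s}\sigma_i(\mathbf K).$$

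**Negative type.** A dissimilarity has *negative type* if $d(i,j)=\|\mathbf x_i-\mathbf x_j\|_2^2$ for some vectors $\mathbf x_1,\dots,\mathbf x_n$. The algorithm does not know these vectors, and $d$ need not satisfy the triangle inequality.

Every kernel $\kappa$ gives an example, $\kappa(a,a)+\kappa(b,b)-2\kappa(a,b)$. By Schoenberg (1938), the class contains $\|\mathbf a-\mathbf b\|_p^q$ for $0<q\le p\le2$ and is closed under $d\mapsto d^\alpha$ for $0<\alpha\le1$. In particular, it contains unsquared feature-space distances.

**The kernel matrix.** Translate the vectors so that $\mathbf x_1=\mathbf 0$. Their Gram matrix is
$$
K_{ij}=\tfrac12\big(d(1,i)+d(1,j)-d(i,j)\big). \tag{2}
$$
After $n$ initial queries its diagonal is known, and each other entry costs one query. The span of the optimal medoids has dimension at most $k$, so the Eckart–Young theorem gives
$$
\tau_s\le\tau_k\le\mathrm{OPT}\qquad(s\ge k). \tag{3}
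$$

**The Nyström method.** For $S\subseteq[n]$, the Nyström approximation is $\tilde{\mathbf K}=\mathbf K_{:,S}\mathbf K_{S,S}^\dagger\mathbf K_{S,:}$. Both $\tilde{\mathbf K}$ and the residual $\mathbf E=\mathbf K-\tilde{\mathbf K}$ are SPSD. The *proxy dissimilarity* is
$$
\tilde d(i,c)=K_{ii}+K_{cc}-2\tilde K_{ic}=d(i,c)+2E_{ic}. \tag{4}
$$
Once the columns in $S$ are known, $\tilde d$ and the diagonal of $\mathbf E$ require no further queries.

## 3 Our Main Results: Corrected Nyström Approximation and $k$-Medoids Clustering

Section 3.1 states a general estimation result, Theorem 1. Section 3.2 applies it to clustering in Theorems 2 and 3. Section 3.3 shows that the resulting query bound is nearly optimal.

### 3.1 The Corrected Nyström Estimator

**Definition 1 ($k$-Point Objectives).** A *$k$-point objective* is a sum
$$F=\sum_{i=1}^n\psi\big(d(i,c_1),\dots,d(i,c_k)\big),$$
where $c_1,\dots,c_k\in[n]$ need not be distinct and $\psi:\mathbb R^k\to\mathbb R$ is a known function that is 1-Lipschitz in the Euclidean norm.

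Some columns of $\mathbf E$ are much larger than others and need more samples. If $\operatorname{tr}\mathbf E=0$, then $\tilde d=d$ and no correction is needed. Otherwise, define the *level* $h(c)$ of a point $c$ as the least integer $h\ge0$ with
$$
E_{cc}\le 2^h\operatorname{tr}(\mathbf E)/n. \tag{5}
$$
All levels are at most $H=\lceil\log_2n\rceil$.

We replace true distances by proxies one level at a time. For $0\le h\le H+1$, let
$$
d_h(i,c)=\begin{cases}d(i,c),&h(c)\ge h,\\ \tilde d(i,c),&h(c)<h,\end{cases}
\qquad u_h(i)=\psi\big(d_h(i,c_1),\dots,d_h(i,c_k)\big).
$$
Thus $u_0$ uses only true distances and $u_{H+1}$ uses only proxies. Let $T_0,\dots,T_H$ be independent samples, where $T_h$ consists of $2^hg$ uniform draws from $[n]$ with replacement. The basic estimate of $F$ is
$$
Z=\sum_{i=1}^nu_{H+1}(i)+\sum_{h=0}^H\frac{n}{2^hg}\sum_{i\in T_h}\big(u_h(i)-u_{h+1}(i)\big). \tag{6}
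$$

> **Algorithm 1: Corrected Nyström Approximation.**
>
> **Input:** query access to $d$, parameters $k$ and $\epsilon$, and a bound $L$ on the number of objectives.
>
> 1. Set $s=\lceil k/\epsilon\rceil$ and $g=\lceil32/\epsilon\rceil$. Let $G$ be the least odd integer with $G\ge8\ln(20L)$. If $s\ge n$, query all pairs and answer exactly.
> 2. *Nyström approximation.* Compute $\tilde{\mathbf K}$ for the matrix (2) with target rank $s$, by recursive ridge leverage score sampling (Lemma 6). Compute the levels (5).
> 3. *Sampling.* Repeat $G$ times independently: draw $T_0,\dots,T_H$, and query $d(i,c)$ whenever $i\in T_h$ and $h(c)\ge h$.
> 4. *Estimation.* Given an objective $F$, return the median $\hat F$ of its $G$ estimates (6).

**Theorem 1 (Corrected Nyström Approximation).** *Let $d$ have negative type. Let $\mathcal F$ be a family of at most $L$ $k$-point objectives, which may depend on $\tilde{\mathbf K}$ but not on the samples of Step 3. Algorithm 1 makes*
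$$O\Big(\frac n\epsilon\Big(k\log\frac{2k}\epsilon+\log 2L\Big)\Big)$$
*queries. With probability at least $0.9$,*
$$|\hat F-F|\le\epsilon\,\|\mathbf K-\mathbf K_s\|_*\qquad\text{for every }F\in\mathcal F.$$

The proof is in Appendix A. The queries do not depend on the objectives, and the error does not depend on the size of $F$. The error shrinks further when the spectrum of $\mathbf K$ decays quickly.

### 3.2 Main Result for Approximate $k$-Medoids

**Theorem 2 ($k$-Medoids).** *Let $d$ have negative type. From $O(\min\{n^2,\ nk\log(n)/\epsilon\})$ queries one can construct a function $\hat f$ such that, with probability at least $0.9$,*
$$|\hat f(C)-f(C)|\le\tfrac\epsilon2\,\mathrm{OPT}\qquad\text{for every }C\text{ with }1\le|C|\le k.$$
*On this event, every minimizer $\hat C$ of $\hat f$ satisfies $f(\hat C)\le(1+\epsilon)\,\mathrm{OPT}$.*

Constraints on the cluster sizes can be added at the same query cost. Let $\mathbf c\in[n]^k$, and let $\boldsymbol\nu=(\nu_1,\dots,\nu_k)$ be nonnegative integers with sum $n$. Let $f(\mathbf c,\boldsymbol\nu)$ be the least cost of an assignment that sends exactly $\nu_j$ points to $c_j$.

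**Theorem 3 (Size Constraints).** *Let $d$ have negative type. From $O(\min\{n^2,\ nk\log(n)/\epsilon\})$ queries one can, with probability at least $0.9$, estimate all the values $f(\mathbf c,\boldsymbol\nu)$ to within $\frac\epsilon2\,\mathrm{OPT}$.*

Since $f(\mathbf c,\boldsymbol\nu)\ge\mathrm{OPT}$, this gives a $1+\epsilon$ approximation ratio under any restriction on the allowed pairs $(\mathbf c,\boldsymbol\nu)$. Once the medoids are chosen, $nk$ more queries determine the assignment. Both theorems are proved in Appendix B.

**Remark 1 (Running Time).** Building the estimator and evaluating it on a given set take polynomial time. For $k=1$, all $n$ costs are estimated with $\tilde O(n/\epsilon^2)$ arithmetic operations. For general $k$, we minimize $\hat f$ by enumerating at most $n^k$ sets, and each estimate in Theorem 3 takes $n^{O(k)}$ time. A polynomial-time approximation scheme is not expected, since high-dimensional $k$-median is NP-hard to approximate (Guruswami and Indyk, 2003).

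**Remark 2 (Other Objectives).** For a kernel with unit diagonal, the facility-location function $\sum_i\max_{c\in C}\kappa(a_i,a_c)$ used in data summarization equals $n-f(C)/2$. Theorem 2 therefore estimates all of its values on sets of size at most $k$. Theorem 1 also covers soft assignments, because $\psi(\mathbf v)=-\theta\ln\sum_je^{-v_j/\theta}$ is 1-Lipschitz for every $\theta>0$.

### 3.3 A Matching Lower Bound

**Theorem 4 (Lower Bound).** *Let $\varphi:[0,\infty)\to[0,\infty)$ be concave and strictly increasing, with $\varphi(0)=0$. There are constants $\epsilon_0,c_0>0$, depending only on $\varphi$, such that the following holds for all $k\ge1$, $\epsilon\le\epsilon_0$, and $n\ge k/\epsilon_0$.*

*Consider an adaptive randomized algorithm that estimates $\mathrm{OPT}$ within a factor $1\pm\epsilon$, with probability at least $2/3$, on every input of the form $d(i,j)=\varphi(\|\mathbf x_i-\mathbf x_j\|_2^2)$. In the worst case it makes at least $c_0\min\{n^2,nk/\epsilon\}$ queries. The same bound holds for finding $(1+\epsilon)$-approximate medoids.*

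The choices $\varphi(t)=t$, $\sqrt t$, and $2-2e^{-t}$ give the squared Euclidean, Euclidean, and Gaussian kernel distances. Finite Euclidean metrics embed isometrically in $\ell_1$, so that case is covered too. The proof is in Appendix C.

## 4 Comparison to Coresets in General Metric Spaces

Coresets apply to every metric, while Theorem 2 needs negative type. The next result shows that the theorem cannot be extended to all metrics.

**Theorem 5 (General Metrics).** *There are absolute constants $\epsilon_0,c_0>0$ such that the following holds when $\epsilon\le\epsilon_0$ and $n\ge4k\epsilon^{-2}\ln n$. An algorithm that finds $(1+\epsilon)$-approximate medoids with probability at least $2/3$ on every $n$-point metric makes at least $c_0nk/\epsilon^2$ queries in the worst case.*

The proof, in Appendix D, adapts the change-of-measure argument for best-arm identification (Mannor and Tsitsiklis, 2004). Table 2 summarizes the results.

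| Dissimilarity | Upper bound | Lower bound |
|---|---|---|
| general metric | $\tilde O(nk/\epsilon^2)$, coresets | $\Omega(nk/\epsilon^2)$, Theorem 5 |
| negative type | $O(nk\log(n)/\epsilon)$, Theorem 2 | $\Omega(nk/\epsilon)$, Theorem 4 |

*Table 2: Queries for $(1+\epsilon)$-approximate $k$-medoids clustering when $n$ is large.*

## 5 Conclusion

For dissimilarities of negative type, $\tilde\Theta(\min\{n^2,nk/\epsilon\})$ queries are necessary and sufficient to find near-optimal medoids. The same number is necessary and sufficient to estimate the optimal cost, or to estimate the costs of all sets of medoids. The property of the Nyström residual that controls the bias in kernel $k$-means controls the variance in $k$-medoids.

A factor $\log n$ separates our upper and lower bounds. We also leave open the exponent of $1/\epsilon$ for $\ell_p$ distances with $2<p<\infty$.

## Appendix A. Proof of Theorem 1

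We first bound the Nyström residual. We then bound the cost and the variance of (6) for an arbitrary SPSD residual, and combine the two results.

### A.1 Technical Lemmas

Lemma 6 is due to Musco and Musco (2017); see Algorithm 3 and Theorem 10 of the arXiv version.

**Lemma 6.** *Given entrywise access to an SPSD matrix $\mathbf K\in\mathbb R^{n\times n}$ and an integer $1\le s<n$, one can compute a Nyström approximation $\tilde{\mathbf K}$ with $O(s\log 2s)$ columns such that, with probability at least $0.95$,*
$$\|\mathbf K-\tilde{\mathbf K}\|_2\le\tau_s/s.$$
*The computation reads $O(ns\log2s)$ entries and takes $O(ns^2\log^22s)$ time.*

A run that exceeds these budgets is stopped and counted as a failure.

**Lemma 7.** *If $\|\mathbf E\|_2\le\tau_s/s$, then $\operatorname{tr}\mathbf E\le2\tau_s$.*

*Proof.* The $s$ largest eigenvalues of $\mathbf E$ sum to at most $\tau_s$. Since $\mathbf E\preceq\mathbf K$, we have $\sigma_i(\mathbf E)\le\sigma_i(\mathbf K)$ for all $i$. Hence the remaining eigenvalues also sum to at most $\tau_s$. ∎

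### A.2 Structural Result

**Lemma 8.** *Fix $\tilde{\mathbf K}$ with $\operatorname{tr}\mathbf E>0$. One repetition of Step 3 makes at most $6gn$ queries, and they determine the estimate (6) for every $k$-point objective $F$. Moreover,*
$$\mathbb E Z=F,\qquad \operatorname{Var}Z\le\frac{4k}{g}\,\|\mathbf E\|_2\operatorname{tr}\mathbf E.$$

*Proof.* Minimality of $h(c)$ in (5) gives $2^{h(c)}\le1+2nE_{cc}/\operatorname{tr}\mathbf E$. Summing over $c$ yields $\sum_c2^{h(c)}\le3n$. The number of queries is therefore at most
$$\sum_{c=1}^n\sum_{h=0}^{h(c)}2^hg\le2g\sum_{c=1}^n2^{h(c)}\le6gn.$$
The values $u_h(i)$ and $u_{h+1}(i)$ involve true distances only to points of level at least $h$. For $i\in T_h$ these distances have been queried, so $Z$ can be computed.

The $h$-th correction in (6) has expectation $\sum_{i=1}^n(u_h(i)-u_{h+1}(i))$. These terms telescope, so $\mathbb EZ=\sum_iu_0(i)=F$.

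The arguments of $\psi$ in $u_h(i)$ and $u_{h+1}(i)$ differ only in the coordinates $j$ with $h(c_j)=h$. By (4) and the Lipschitz property,
$$\big(u_h(i)-u_{h+1}(i)\big)^2\le4\sum_{j:\,h(c_j)=h}E_{ic_j}^2.$$
Because $\mathbf E$ is SPSD, $\mathbf E^2\preceq\|\mathbf E\|_2\,\mathbf E$. Together with (5), this gives
$$\sum_{i=1}^nE_{ic}^2=(\mathbf E^2)_{cc}\le\|\mathbf E\|_2E_{cc}\le\frac{2^{h(c)}}{n}\|\mathbf E\|_2\operatorname{tr}\mathbf E.$$
All draws are independent, so
$$
\operatorname{Var}Z\le\sum_{h=0}^H\frac n{2^hg}\sum_{i=1}^n\big(u_h(i)-u_{h+1}(i)\big)^2
\le\sum_{j=1}^k\frac{4n}{2^{h(c_j)}g}\sum_{i=1}^nE_{ic_j}^2
\le\frac{4k}g\|\mathbf E\|_2\operatorname{tr}\mathbf E.\qquad∎
$$

### A.3 Completing the Proof of Theorem 1

If $s\ge n$, querying all pairs is within the stated budget. Otherwise, the algorithm makes $n+O(ns\log2s)+6gnG$ queries, which is also within it.

Condition on a matrix $\tilde{\mathbf K}$ for which Lemma 6 succeeds. This fixes $\mathcal F$. If $\operatorname{tr}\mathbf E=0$, all estimates are exact. Otherwise, Lemmas 7 and 8 give, for each $F\in\mathcal F$,
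$$\operatorname{Var}Z\le\frac{8k\tau_s^2}{sg}\le\frac{\epsilon^2\tau_s^2}4.$$
By Chebyshev's inequality, $|Z-F|>\epsilon\tau_s$ with probability at most $1/4$.

The median has an error this large only if more than half of the $G$ repetitions do. By Hoeffding's inequality, this has probability at most $e^{-G/8}\le1/(20L)$. A union bound over $\mathcal F$ and over the failure of Lemma 6 gives total failure probability at most $0.1$. ∎

## Appendix B. Proofs of Theorems 2 and 3

We can always query all pairs, so it suffices to prove the bound $O(nk\log(n)/\epsilon)$ when $k/\epsilon\le n$.

### B.1 Proof of Theorem 2

The function $\psi(\mathbf v)=\min_jv_j$ is 1-Lipschitz. Hence the values $f(C)$ form a family of at most $n^k$ $k$-point objectives. Apply Theorem 1 with $\epsilon/2$ in place of $\epsilon$, and use (3). If $C^\star$ is optimal, then
$$f(\hat C)\le\hat f(\hat C)+\tfrac\epsilon2\mathrm{OPT}\le\hat f(C^\star)+\tfrac\epsilon2\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}.\qquad∎$$

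### B.2 Size Constraints and Duality

Integrality of the transportation polytope and linear programming duality give $f(\mathbf c,\boldsymbol\nu)=\max_{\boldsymbol\beta\in\mathbb R^k}\Lambda(\boldsymbol\beta)$, where
$$
\Lambda(\boldsymbol\beta)=F_{\mathbf c,\boldsymbol\beta}+\sum_{j=1}^k\nu_j\beta_j,\qquad F_{\mathbf c,\boldsymbol\beta}=\sum_{i=1}^n\min_j\big(d(i,c_j)-\beta_j\big).
$$
Each $F_{\mathbf c,\boldsymbol\beta}$ is a $k$-point objective. The function $\Lambda$ is $2n$-Lipschitz in the maximum norm, and it is unchanged when a constant is added to all coordinates.

The *tie graph* of $\boldsymbol\beta$ has vertex set $[k]$. It joins $j$ and $l$ if both attain the minimum for some point $i$.

**Lemma 9.** *Some maximizer of $\Lambda$ has a connected tie graph.*

*Proof.* Take a maximizer whose tie graph has the fewest components, and suppose that $J\ne[k]$ is a component. The minimizing indices of each point lie either all inside $J$ or all outside it.

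Add $\theta$ to $\beta_j$ for every $j\in J$. The values of $\theta$ for which all the original minimizing indices remain minimizing form a closed interval with $0$ in its interior. On this interval $\Lambda$ is affine, and by optimality it is constant.

The interval has a finite endpoint, since all points prefer $J$ as $\theta\to\infty$ and prefer its complement as $\theta\to-\infty$. At that endpoint a tie appears between $J$ and its complement, and no old tie is lost. This gives a maximizer with fewer components, a contradiction. ∎

### B.3 Completing the Proof of Theorem 3

Put $t=\operatorname{tr}\mathbf E$. If $t=0$, all distances are known, so assume $t>0$. Since $|E_{ic}|\le t$, equation (4) gives $|\tilde d-d|\le2t$.

Let $\delta=\epsilon t/(nk)$. For each $\mathbf c$, we form a finite set $\mathcal N_{\mathbf c}$ of vectors $\boldsymbol\beta$ with $\beta_1=0$. Choose a spanning tree on $[k]$. For each edge $\{j,l\}$, choose a point $i$ and an integer multiple $\rho$ of $\delta$ with $|\rho|\le4t+\delta$, and require
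$$\beta_j-\beta_l=\tilde d(i,c_j)-\tilde d(i,c_l)+\rho.$$
Let $\mathcal N_{\mathbf c}$ contain the solutions for all such choices. It can be computed without further queries, and $|\mathcal N_{\mathbf c}|\le\big(kn(8nk/\epsilon+3)\big)^k$.

Apply Theorem 1 to all $F_{\mathbf c,\boldsymbol\beta}$ with $\mathbf c\in[n]^k$ and $\boldsymbol\beta\in\mathcal N_{\mathbf c}$. Here $\log L=O(k\log n)$. Estimate $f(\mathbf c,\boldsymbol\nu)$ by
$$\max_{\boldsymbol\beta\in\mathcal N_{\mathbf c}}\Big(\hat F_{\mathbf c,\boldsymbol\beta}+\sum_j\nu_j\beta_j\Big).$$

Let $\boldsymbol\beta^\star$ be the maximizer from Lemma 9, normalized so that $\beta_1^\star=0$. On each edge of a spanning tree of its tie graph, $\beta^\star_j-\beta^\star_l=d(i,c_j)-d(i,c_l)$ for some $i$. Some member of $\mathcal N_{\mathbf c}$ matches each of these differences to within $\delta/2$. It is therefore within $k\delta/2$ of $\boldsymbol\beta^\star$ in the maximum norm.

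Restricting $\Lambda$ to $\mathcal N_{\mathbf c}$ thus loses at most $nk\delta=\epsilon t$. On the event used to prove Theorem 1 we have $t\le2\tau_s$, so the total error is at most $3\epsilon\tau_s\le3\epsilon\,\mathrm{OPT}$. Replacing $\epsilon$ by $\epsilon/6$ proves the theorem. ∎

## Appendix C. Proof of Theorem 4

We embed a maximum coverage problem in Euclidean space, as is common in hardness proofs for clustering (e.g., Cohen-Addad and Karthik, 2019). Its optimum depends on $\Theta(k)$ hidden bits. Reading a bit costs about $n/\epsilon$ queries, and a constant fraction of the bits must be read.

It suffices to treat estimation with $n\ge k/\epsilon$. For smaller $n$, apply that case with $k/n$ in place of $\epsilon$. An algorithm that finds good medoids can estimate $\mathrm{OPT}$ with $nk$ more queries, which is negligible against $nk/\epsilon$ when $\epsilon_0$ is small.

### C.1 Embedding a Coverage Problem

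Set
$$\eta=\tfrac1{64},\qquad\gamma=\varphi(2)-\varphi(2-\eta),\qquad c_1=\frac{\gamma}{2048\,\varphi(2)}.$$
Concavity gives $0<\gamma\le\varphi(\eta)$. Take a set of *atoms* with orthonormal vectors $\mathbf e_u$. Each point also has a private direction, orthogonal to all other directions. There are three kinds of points.

- A *client* of atom $u$ is $\mathbf e_u$ plus a private unit vector.
- A *candidate* has a set $S$ of at most $32$ atoms. It is $\eta\sum_{u\in S}\mathbf e_u$ plus a private vector that makes its squared norm equal to $\eta$.
- A *hub* is a copy of the origin.

The squared distances are as follows.

| Pair | Squared distance |
|---|---|
| hub, client | $2$ |
| hub, candidate | $\eta$ |
| client of $u$, candidate with set $S$ | $2-\eta$ if $u\in S$, otherwise $2+\eta$ |
| two clients | $2$ for the same atom, otherwise $4$ |
| candidates with sets $S,S'$ | $2\eta-2\eta^2\lvert S\cap S'\rvert\ge\eta$ |

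Let $\operatorname{cov}(C)$ count the clients whose atom lies in the set of some candidate in $C$. Let $M$ be its maximum over at most $k-1$ candidates. Let $f_0\le n\varphi(2)$ be the cost of using one hub as the only medoid.

**Lemma 10.** *Suppose there are at least $n/2$ hubs and at most $n/4$ clients, and $n>4\varphi(2)/\varphi(\eta)$. Then*
$$f_0-\gamma M-k\varphi(2)\le\mathrm{OPT}\le f_0-\gamma M.$$

*Proof.* Suppose $C$ contains no hub, and replace one medoid by a hub. The hubs save at least $n\varphi(\eta)/2$ in total. The replaced medoid loses at most $\varphi(2)$, each other client loses at most $\gamma\le\varphi(\eta)$, and no other candidate loses anything. The cost decreases, so every optimal set contains a hub.

If $C$ contains a hub, a non-medoid saves $\gamma$ relative to $f_0$ if it is a covered client, and otherwise saves nothing. Each medoid saves its whole distance to the hub, which is at most $\varphi(2)$. Hence $0\le f_0-\gamma\operatorname{cov}(C)-f(C)\le k\varphi(2)$. ∎

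### C.2 The Hard Instances

The following matrices were constructed by Bogdanov, Obata, and Trevisan (2002).

**Lemma 11.** *There is a constant $\delta_0>0$ such that, for every sufficiently large $N$, some $\mathbf A\in\mathbb F_2^{10N\times N}$ has at most $3$ ones per row, at most $30$ ones per column, and every $\lceil\delta_0N\rceil$ rows linearly independent.*

Assume that $k$ exceeds a large absolute constant $k_0$. Put
$$N=\Big\lfloor\frac{k-1}{21}\Big\rfloor,\quad T=10N,\quad D=\Big\lfloor\frac{c_1k}\epsilon\Big\rfloor,\quad w=\Big\lfloor\frac n{8D}\Big\rfloor,\quad b=\Big\lfloor\frac n{8k}\Big\rfloor.$$
Then $k/4\le T\le k/2$. For small $\epsilon_0$ we also have $D\ge300k$.

Consider binary variables $\xi_1,\dots,\xi_N,y_1,\dots,y_T$ and the $T$ equations $y_e=(\mathbf A\boldsymbol\xi)_e$. Each equation involves at most four variables, and each variable occurs in at most $30$ equations.

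Create $k-1$ *slots*: one per variable, one per equation, and at most $20$ dummy slots. The *options* of a variable slot are its two values. The options of an equation slot are its satisfying assignments. A dummy slot has one option.

There is a *heavy* atom for each slot. There are also two heavy atoms $(v,e,0)$ and $(v,e,1)$ for each variable $v$ in each equation $e$. This gives at most $5k$ heavy atoms, and each has $60w$ clients. In addition, there are $D$ *light* atoms with $w$ clients each.

Each option has a set of atoms, which contains the atom of its slot and the following further atoms:

- The option $v=\alpha$ contains $(v,e,\alpha)$ for every equation $e$ involving $v$.
- The assignment $\boldsymbol\alpha$ of equation $e$ contains $(v,e,1-\alpha_v)$ for each variable $v$ of $e$.

Each option of each $y_e$ is represented by $b$ numbered candidates, and every other option by one candidate. There are at most $2Dw\le n/4$ clients and at most $n/8+5k\le n/4$ candidates. All remaining points are hubs. This whole structure is disclosed to the algorithm.

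Now hide a word $\mathbf z\in\mathbb F_2^T$. Independently of $\mathbf z$ and of each other, choose uniform indices $\iota_e\in[b]$ and a uniform sequence of distinct light atoms $a_1,\dots,a_T$. Add $a_e$ to the set of candidate number $\iota_e$ of the option $y_e=z_e$. Every set still has at most $32$ atoms.

In a YES instance, $\mathbf z=\mathbf A\boldsymbol\xi$ for a uniform $\boldsymbol\xi$. In a NO instance, $\mathbf z$ is uniform.

**Lemma 12.** *Let $M_0$ be the number of clients of heavy atoms. In a YES instance, $M=M_0+wT$. In a NO instance, $M\le M_0+\frac34wT$ with probability at least $0.99$.*

*Proof.* In a YES instance, choose the options given by $(\boldsymbol\xi,\mathbf z)$, using candidate $\iota_e$ for $y_e$. They cover every heavy atom and all of $a_1,\dots,a_T$. No other light atom can be covered.

In a NO instance, Hoeffding's inequality and a union bound show that, except with probability $2^Ne^{-T/8}\le0.01$, the word $\mathbf z$ agrees with every $\mathbf A\boldsymbol\xi$ in at most $3T/4$ positions. Assume this holds.

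Choose at most $k-1$ candidates. Let $p_1$ be the number of empty slots, and let $p_2$ be the number of uncovered atoms $(v,e,\alpha)$. At most $p_1$ slots contain more than one chosen candidate.

Call an equation *clean* if its slot and the slots of its variables each contain exactly one chosen candidate, and all its atoms $(v,e,\alpha)$ are covered. At most $60p_1+p_2$ equations are not clean.

Read $\boldsymbol\xi$ from the slots with exactly one chosen candidate, and set its other coordinates to zero. In a clean equation, the chosen assignment agrees with the chosen variable values, so $y_e=(\mathbf A\boldsymbol\xi)_e$. Its atom $a_e$ can then be covered only if $(\mathbf A\boldsymbol\xi)_e=z_e$.

Thus at most $3T/4+60p_1+p_2$ light atoms are covered, while $p_1+p_2$ heavy atoms are uncovered. The coverage is at most
$$M_0-60w(p_1+p_2)+w\big(\tfrac34T+60p_1+p_2\big)\le M_0+\tfrac34wT.\qquad∎$$

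**Lemma 13.** *There is a constant $c_2>0$, depending only on $\varphi$, with the following property. For every deterministic algorithm with $Q\le c_2nk/\epsilon$ queries, the YES and NO transcripts have total variation distance at most $0.01$.*

*Proof.* Call a query a *hit* on $e$ if it is the first query that compares a client of $a_e$ with candidate number $\iota_e$ of either option of $y_e$. Strengthen the oracle so that it announces each hit and reveals $z_e$. Since the atoms $a_e$ are distinct, distances between candidates do not depend on hidden data. The answer to every non-hit is therefore determined by the earlier hits.

Let $j=\lceil\delta_0N\rceil$. Fix $\mathbf z$ and $j$ query times. If the first $j$ hits occur at those times, the transcript up to the last of them is determined. In particular, $j$ specified equations must have specified pairs $(\iota_e,a_e)$. This has probability at most $(b(D-T))^{-j}$. Hence
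$$\Pr(\text{at least }j\text{ hits})\le\binom Qj\big(b(D-T)\big)^{-j}\le\Big(\frac{3Q}{jb(D-T)}\Big)^j\le0.01$$
for small $c_2$, because $jb(D-T)=\Omega(nk/\epsilon)$.

Now fix the pairs $(\iota_e,a_e)$ instead. The algorithm becomes a decision tree that reads one bit of $\mathbf z$ per hit. By Lemma 11, any $j$ bits of $\mathbf z$ are independent and uniform under both distributions. The two transcripts can therefore be coupled to agree until the $j$-th hit. ∎

### C.3 Completing the Proof of Theorem 4

**The case $k>k_0$.** Since $n\ge k/\epsilon$, we have $w\ge n/(16D)\ge128\varphi(2)/\gamma$. By Lemmas 10 and 12, every YES instance has $\mathrm{OPT}\le V$, where $V=f_0-\gamma(M_0+wT)$. With probability at least $0.99$, a NO instance has
$$\mathrm{OPT}-V\ge\frac{\gamma wT}4-k\varphi(2)\ge\frac{\gamma wT}8\ge\frac{\gamma nk}{512D}\ge4\epsilon n\varphi(2)\ge4\epsilon V.$$
A $(1\pm\epsilon)$-estimate therefore distinguishes the two cases. Applying Lemma 13 to each fixed choice of the algorithm's random bits shows that this requires more than $c_2nk/\epsilon$ queries.

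**The case $k\le k_0$.** It suffices to prove a bound of $\Omega(n/\epsilon)$. Use $D=\lfloor c_1/\epsilon\rfloor$ atoms with $w=\lfloor n/(2D)\rfloor\ge2k$ clients each, and no hubs. In the NO instance, all remaining points are candidates with empty sets. In a YES instance, one uniformly random candidate receives one uniformly random atom.

An optimal set for the NO instance contains a candidate. Otherwise, replacing a medoid by a candidate would save at least $\frac n2(\varphi(2+\eta)-\varphi(2\eta))$ and lose at most $w\varphi(2+\eta)$, a net gain when $\epsilon_0$ is small.

By symmetry, we may take that candidate to be the one modified in the YES instance. The optimum then falls by at least
$$\gamma(w-k)\ge\frac{\gamma n}{8D}\ge256\,\epsilon n\varphi(2).$$
Both optima are at most $n\varphi(2+\eta)\le2n\varphi(2)$, so a $(1\pm\epsilon)$-estimate distinguishes them. Each query in a run on the NO instance meets a modified distance with probability at most $2/(nD)$. Thus $\Omega(nD)=\Omega(n/\epsilon)$ queries are needed. ∎

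## Appendix D. Proof of Theorem 5

Put $b=\lfloor n/(4k)\rfloor$, $q=1/(4k)$, $\theta=300\epsilon\le1$, and $q'=(1+\theta)q$. Take $k$ blocks of $b$ candidates, and let the other $n_1\ge3n/4$ points be clients. In each block, independently mark one uniformly random candidate as *special*.

Each client–candidate distance is independently $1$ with probability $q$, or with probability $q'$ if the candidate is special. All other distances between distinct points are $2$. This defines a metric. We may assume that the algorithm outputs exactly $k$ medoids.

**Lemma 14.** *With probability at least $0.99$, every $(1+\epsilon)$-approximate set of $k$ medoids contains more than $k/2$ special candidates.*

*Proof.* Fix the set $C^\star$ of special candidates. Let $C$ contain $z$ special candidates, $y$ other candidates, and $x$ clients. The quantity $2(n-k)-f(C)$ counts the non-medoids at distance $1$ from $C$. It is a sum of independent indicators, with mean at most
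$$n_1\big(1-(1-q')^z(1-q)^y\big)+\tfrac n4xq',$$
and equality holds for $C^\star$. Since $(1-q')^{k-1}\ge1/2$,
$$(1-q')^z(1-q)^y-(1-q')^k\ge\tfrac12(y\theta q+xq').$$
For $z\le k/2$, it follows that
$$\mathbb Ef(C)-\mathbb Ef(C^\star)\ge\tfrac{3n}8(y\theta q+xq')-\tfrac n4xq'\ge\tfrac n8\theta q(x+y)\ge\tfrac{n\theta}{64}>4\epsilon n.$$
By Hoeffding's inequality, all costs are within $\epsilon n$ of their means, except with probability $2n^ke^{-2\epsilon^2n}\le0.01$. On that event, $f(C)-\mathrm{OPT}>2\epsilon n\ge\epsilon\,\mathrm{OPT}$. ∎

*Proof of Theorem 5.* Suppose the algorithm makes $Q\le nk/(128\theta)^2$ queries. Call a block *solved* if its special candidate is output, at most $8$ of its candidates are output, and it receives at most $8Q/k$ client–candidate queries. Each of the last two conditions fails for at most $k/8$ blocks. So if more than $k/2$ special candidates are output, more than $k/4$ blocks are solved.

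Fix a block. Modify the algorithm to stop with empty output whenever it would violate either limit for this block. Let $P_c$ be the law of its transcript when $c$ is the block's special candidate. Let $P_0$ be the law when the block has none, and let $Q_c$ count the distinct client queries to $c$. The chain rule for relative entropy gives
$$\mathrm{KL}(P_0\,\|\,P_c)\le\mathbb E_0[Q_c]\,\frac{(q'-q)^2}{q'(1-q')}\le\mathbb E_0[Q_c]\,\frac{\theta^2}{2k}.$$
By Pinsker's and Jensen's inequalities, the block is solved with probability
$$\frac1b\sum_cP_c(c\text{ is output})\le\frac8b+\sqrt{\frac{2Q\theta^2}{k^2b}}\le\frac1{16}.$$
The last step uses $b\ge\max\{256,\ n/(8k)\}$, which holds for small $\epsilon_0$.

By Markov's inequality, more than $k/4$ blocks are solved with probability at most $1/4$. Lemma 14 then bounds the success probability by $0.26<2/3$. ∎
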